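# Space–Probe Tradeoffs for Minimal and $\alpha$-Perfect Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal perfect hash function maps a given set of $k$ keys from $[n]$ bijectively onto $[k]$, and takes about $k\log e$ bits to describe. An $\alpha$-perfect hash function need only keep an $\alpha$-fraction of the keys free of collisions. We ask how much extra space is needed when each key may read only $t$ bits of the description. We assume free common randomness, unrestricted computation, $n\ge k^3$, and large $k$. Perfect hashing may fail with probability $1/2$, although our schemes fail with vanishing probability. No perfect hashing scheme exists if $2^t\le(1-\epsilon)\ln k$. For $t\ge\log\log k+3\log\log\log k$, the optimal extra space is $k/4^t$ with adaptive probes and $k/2^t$ with non-adaptive probes, up to factors and additive terms polylogarithmic in $k$. The second bound is attained by reading a single memory cell. In particular, one cell of $\lfloor\log k\rfloor$ bits suffices with only $\log k+O(1)$ extra bits in total. For fixed $\alpha\in(1/e,1)$ and large $t$, the optimal number of bits per key is $D(\alpha\|1/e)+2^{-\Theta(t)}$, again with a single cell.

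## I. Introduction

Given a set $\mathcal A\subset[n]$ of $k$ keys, minimal perfect hashing asks for a short description of a function $h:[n]\to[k]$ that is injective on $\mathcal A$. About $k\log e$ bits are necessary and sufficient [2]. Song and Telatar [1] introduced $\alpha$-perfect hashing, in which an expected $(1-\alpha)$-fraction of the keys may collide, and used sampling to bound the space it requires.

These functions index static tables [3] and assign transmission slots in massive random access [4]. In both settings it matters how much of the description a key must read. A table lookup pays for each memory access, and a wireless user pays for each bit it listens to. The schemes of [1] store an index into a list of random functions, so every key reads the entire description.

Several schemes with fast evaluation approach $\log e$ bits per key. Hagerup and Tholey [5] use $O(1)$ word accesses and $O(k(\log\log k)^2/\log k)$ extra bits. The CONSENSUS scheme [6] uses $O(\epsilon k)$ extra bits and query time $O(\log(1/\epsilon))$, for $\epsilon\ge k^{-3/7}$. The fastest practical schemes follow hash-and-displace [7], [8], in which keys are grouped into buckets and each bucket stores a seed. With buckets of mean size $b$ and compressed seeds, the excess is $O((\log b)/b)$ bits per key [9]. With 8-bit seeds, recent implementations use about $1.9$ bits per key and make one access for almost all keys [10], [11].

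On the side of lower bounds, Pagh [12] determined the number of bit probes needed for minimal perfect hashing without common randomness, and separated adaptive from non-adaptive probes in that model. Tradeoffs between probes and extra space are known for ternary arrays [13] and for retrieval [14]. To our knowledge, no tight tradeoff of this kind was known for perfect hashing.

This paper determines that tradeoff. The obvious approach is to cut $\mathcal A$ into blocks of about $t$ keys and describe each block separately. Doing so wastes some bits on every block, so the excess decays only polynomially in $t$. We show that the optimal decay is exponential, even when each key reads just one cell.

### A. Main Results

Call $\ell-k\log e$ the *redundancy* of an $\ell$-bit perfect hashing scheme. The following statements are for $n\ge k^3$ and $k\to\infty$, in the model of Section II. Put
$$t_0=\log\log k+3\log\log\log k .$$

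No perfect hashing scheme exists, at any length, if $2^t\le(1-\epsilon)\ln k$ for a fixed $\epsilon>0$. For $t\ge t_0$, a single access already gives redundancy $o(k)$. Hence the number of probes needed is $(1+o(1))\log\log k$, whether or not we insist on first-order optimal space.

For $t\ge t_0$, the optimal redundancy $r_{\rm ad}$ with adaptive probes satisfies
$$\Omega(k4^{-t})-O(\log k)\le r_{\rm ad}\le O(k4^{-t}\log^4k+\log k).\tag{1}$$

If also $2^t\le k/\log^3k$, the optimal redundancies with non-adaptive probes and with a single access satisfy
$$(1-o(1))k2^{-t}\log e\le r_{\rm na}\le r_{\rm sa}\le O\big((t^7+t^2\log k)\,k2^{-t}\big).\tag{2}$$
Thus adaptivity doubles the exponent. When in addition $2^t/\sqrt k\to\infty$, the lower bound in (2) is attained, including its constant, by plain hash-and-displace. With cells of $\lfloor\log k\rfloor$ bits, the same scheme has redundancy at most $\log k+O(1)$.

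For fixed $\alpha\in(1/e,1)$ and large $t$, the optimal number of bits per key is
$$D(\alpha\|1/e)+2^{-\Theta(t)}\tag{3}$$
in all three models. Letting $t\to\infty$ identifies the rate $R^*(\alpha)$ of [1] as $D(\alpha\|1/e)$.

These are information-theoretic results. Our encoders use exhaustive search, whereas those of [5]–[11] are efficient. We also do not determine the constant in the exponent of (3).

### B. Notation

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The divergence between Bernoulli distributions, in bits, is $D(\alpha\|\beta)$, so that $D(1\|1/e)=\log e$. "W.h.p." means with probability $1-o(1)$ as $k\to\infty$.

We use the Chernoff, McDiarmid and Efron–Stein inequalities, and the second moment bound $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. We also use *Poissonization*: an event concerning $j\ge1$ independent balls has probability at most $e\sqrt j$ times its probability when the number of balls is Poisson with mean $j$.

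## II. Problem Formulation

We use the model of [1] with fixed-length descriptions. Elements of $[k]$ are called *slots*. Let $d(\mathcal A,h)$ be the fraction of keys in $\mathcal A$ that share their slot with another key of $\mathcal A$.

A scheme of length $\ell$ has common randomness $Z$, an encoder mapping $(\mathcal A,Z)$ to a description $M\in\{0,1\}^\ell$, and a decoder mapping $(M,Z)$ to a function $h$. For $\alpha<1$, the scheme is *$\alpha$-perfect* if $\mathbb E\,d(\mathcal A,h)\le1-\alpha$ for every $\mathcal A$. It is *perfect* (the case $\alpha=1$) if $\Pr(d(\mathcal A,h)=0)\ge1/2$ for every $\mathcal A$. Some failure must be allowed, because for fixed $\ell$ and $Z$ and very large $n$, some two keys collide under every description.

We consider three ways of computing $h(x)$ from $x$, $Z$ and $M$.

1. *Adaptive:* at most $t$ bits of $M$ are read, and each position may depend on the bits already read.
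2. *Non-adaptive:* at most $t$ bits are read, at positions determined by $(x,Z)$.
3. *Single-access:* $M$ is an array of cells of equal width at most $t$, and one cell, determined by $(x,Z)$, is read.

The least possible lengths are denoted by
$$L_{\rm ad}(\alpha,t)\le L_{\rm na}(\alpha,t)\le L_{\rm sa}(\alpha,t),$$
with $n$ and $k$ suppressed. The corresponding rates are $R_\bullet(\alpha,t)=\limsup_{k}\limsup_nL_\bullet(\alpha,t)/k$. Our upper bounds hold for all $n\ge k$. Only the lower bounds need $n\ge k^3$.

## III. Single-Access Hashing

In hash-and-displace with $m$ cells and $q$ seeds, the common randomness gives each key $x$ a uniform cell and $q$ uniform slots $c(x,1),\dots,c(x,q)$, all independent. Each cell stores a seed $s\in[q]$ and sends each of its keys $x$ to $c(x,s)$.

We choose all seeds jointly. This is a perfect matching problem in a random hypergraph, and we treat it by the second moment method, as was done for regular hypergraphs in [15].

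### A. Hash-and-Displace at Its Threshold

**Lemma 1.** *Fix $\delta\in(0,1]$. Let $q\to\infty$, with either $q\le k/\ln^2k$ or $k/2\le q\le k$, and let*
$$m=\left\lceil\Big(1+\frac{1+\delta}q\Big)\frac k{\ln q}\right\rceil .$$
*W.h.p., the assignment of keys to cells is such that a perfect choice of seeds exists with conditional probability $\Omega(e^{-2k/q^2})$. If $q/\sqrt k\to\infty$, this conditional probability is $1-o(1)$.*

*Proof.* Let $b_i$ be the number of keys in cell $i$, and let $b=k/m=\ln q-o(1)$. Let $m_j$ be the number of cells with $j$ keys.

In the first range of $q$, we have $\mathbb Em_0\sim k/(q\ln q)\to\infty$ and $\mathbb Em_1\sim k/q$. For each $j$, the indicators of $b_i\le j$ are negatively correlated. Chebyshev's inequality therefore shows that both counts are asymptotic to their means w.h.p. In the second range, w.h.p. $m_0=0$ and $m_1\le\ln\ln k$. Condition on an assignment with these properties and the further w.h.p. properties named below.

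Let $N$ count the perfect choices of seeds for the nonempty cells. Then
$$\mu:=\mathbb EN=q^{m-m_0}\,k!/k^k\ge\sqrt k\,e^{\delta k/(2q)}.\tag{4}$$
Suppose one choice is perfect, and a second differs from it exactly on cells holding $j$ keys in total. The second is then perfect with probability $j!/k^j=\int_0^\infty ke^{-kx}x^j\,dx$. Summing over second choices gives
$$\frac{\mathbb EN^2}{\mu^2}=\frac1\mu\int_0^\infty ke^{-kx}\prod_{i:\,b_i\ge1}\big(1+(q-1)x^{b_i}\big)\,dx.\tag{5}$$
We split the integral into three ranges.

*Range $x\ge e^{-1/2}$.* The integrand, including the factor $1/\mu$, is the density of $X=\mathrm{Gamma}(k+1)/k$ multiplied by $\prod_i(1+(x^{-b_i}-1)/q)$. This product is at most $1$ for $x\ge1$. For $x=e^{-u}$ with $0\le u\le1/2$, its logarithm is at most
$$\frac{ku}q+\frac{4u^2}q\sum_ie^{b_i/2}\le\frac{ku}q+ku^2q^{-1/4}.$$
The last step holds w.h.p., since $\mathbb Ee^{b_i/2}\le e^{b(\sqrt e-1)}\le q^{0.65}$.

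Let $V=\sqrt k\ln(1/X)$ when $e^{-1/2}\le X\le1$, and $V=0$ otherwise. The Chernoff bound gives $\Pr(V\ge v)\le e^{-v^2/3}$. This range contributes at most
$$\mathbb E\exp\big(V\sqrt k/q+q^{-1/4}V^2\big).$$
Since $V\sqrt k/q\le2k/q^2+V^2/8$, this is $O(e^{2k/q^2})$. If $\sqrt k/q\to0$, it is $1+o(1)$.

*Range $e^{-4}\le x\le e^{-1/2}$.* Here
$$\ln(1+qx^{b_i})\le\ln2+(\ln q+b\ln x)^++4|b_i-b|.$$
We have $m=o(k)$ and $m\ln q\sim k$, and w.h.p. $\sum_i|b_i-b|=o(k)$. So the logarithm of the product in (5) is at most $k(1+\ln x)^++o(k)$. As $(1+\ln x)^+-x\le-e^{-4}$ in this range, the contribution is $e^{-\Omega(k)}$.

*Range $x\le e^{-4}$.* If $b_i\ge b/2$, then $\ln(1+qx^{b_i})\le qe^{-4(b/2-1)}x=O(x/q)$. If $2\le b_i<b/2$, then $\ln(1+qx^{b_i})\le b_iq^{1/b_i}x$. The expected sum of these last coefficients of $x$ is at most
$$k\big(q^{1/2}\Pr(b_1\le20)+q^{1/20}\Pr(b_1<b/2)\big)=o(k),$$
because the two probabilities are at most $q^{-1+o(1)}$ and $e^{-b/8}$. Put $\eta=\delta/6$. W.h.p., the integral over this range is therefore at most
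$$\int_0^\infty ke^{-(1-\eta)kx}(1+qx)^{m_1}dx .$$

In the first range of $q$, use $m_1\le(1+\eta)k/q$ and
$$(1+\eta)\ln(1+y)-(1-\eta)y\le\eta(3-y/2)$$
with $y=qx$. The integral is then at most $(2/\eta)e^{\delta k/(2q)}$. In the second range, it is at most $\int_0^\infty e^{-y/2}(1+y)^{\ln\ln k}dy=k^{o(1)}$. By (4), both bounds are $o(\mu)$.

The second moment bound completes the proof. ∎

### B. Short Cells

For small $q$, Lemma 1 guarantees only an exponentially small success probability. Following an idea of Frieze [16], we use concentration to conclude that almost all cells can be placed. The remaining cells must then be placed without a second access.

**Lemma 2.** *If $t\ge t_0$ and $2^t\le t\sqrt k$, there is a single-access scheme that is perfect w.h.p. and has redundancy $O((t^7+t^2\log k)k2^{-t})$.*

*Proof.* Put $q=2^t$ and $\epsilon=(t^5+10\ln k)/q=o(1)$. We divide the seeds, slots and keys as follows.

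- There are $\lceil3\log k\rceil$ *spare* seeds. The other $q'$ seeds are *regular*.
- There are $K=\lceil(1-\epsilon)k\rceil$ *main* slots. The rest are *reserve* slots.
- Each key is *flexible* with probability $2\epsilon$, and *main* otherwise.

Main keys are hashed to $m=\lceil(1+2/q')K/\ln q'\rceil$ cells, and flexible keys to $\lceil t\epsilon k\rceil$ further cells. A regular seed sends a main key to a uniform main slot, and a flexible key to a uniform slot in $[k]$. A spare seed sends any key to a uniform reserve slot. All these choices are independent. The length is $k\log e+O(t^2\epsilon k)$, as required.

*Step 1: most main cells.* W.h.p. there are $(2+o(1))\epsilon k$ flexible keys, and hence at most $K$ main keys. Add dummy main keys to reach exactly $K$, and condition on a cell assignment as in Lemma 1.

Let $T$ be the least number of main cells that must be set aside so that regular seeds place the others without collision. Resampling the slots of one cell changes $T$ by at most $1$, and $\Pr(T=0)=\Omega(e^{-2K/q'^2})$. McDiarmid's inequality gives $\mathbb ET=O(k/q+\sqrt k)$. Applying it again, w.h.p. $T=O(k/q+\sqrt k)=O(tk/q)$. Place the other main cells and discard the dummies.

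*Step 2: leftover cells.* These are the cells set aside, together with the flexible cells holding at least two keys. Let $\Sigma$ be the sum of their squared sizes.

Main leftover cells of size at most $10t$ contribute $O(t^3k/q)$. All larger main cells together contribute $O(k/q)$ in expectation, by the Chernoff bound. The flexible cells contribute $O(\epsilon k/t)$ in expectation. Hence $\Sigma=o(\epsilon k)$ w.h.p.

Place the leftover cells with spare seeds, in decreasing order of size. For a cell of size $j$, a given seed causes a collision with probability at most $j/\lfloor\epsilon k\rfloor$ times the number of keys in this and the earlier leftover cells. This is at most $\Sigma/\lfloor\epsilon k\rfloor\le1/2$. Each cell thus has a suitable spare seed except with probability $k^{-3}$.

*Step 3: the remaining keys.* There remain $s=(2-o(1))\epsilon k$ flexible keys, each alone in its cell, and exactly $s$ free slots. The regular slots of these keys have not been examined, and $q's/k\ge18\ln k$.

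If Hall's condition fails, then some $i$ keys avoid some $s-i+1$ free slots. Writing $j=\min\{i,s-i+1\}$, we bound the probability of this by
$$\sum_i\binom si\binom s{i-1}e^{-q'i(s-i+1)/k}\le2\sum_{j\ge1}k^{2j}k^{-9j}=o(1).$$
A perfect matching therefore supplies the remaining seeds. ∎

### C. Minimal $\alpha$-Perfect Hashing

We need the following consequence of hypercontractivity and the logarithmic Sobolev inequality for the two-point space [17]. Let $(U_a,V_a)$, $a\in[k]$, be independent pairs of Bernoulli($p$) bits with correlation $\rho\ge0$, where $p<1/2$. For every $\mathcal E\subseteq\{0,1\}^k$,
$$\Pr(\mathbf U\in\mathcal E,\mathbf V\in\mathcal E)\le\Pr(\mathbf U\in\mathcal E)^{2/(1+\tau)},\qquad\tau=\rho^{2(1-2p)/\ln(1/p-1)}.\tag{6}$$
For $p=1/e$, we have $\tau\le\rho^{0.9}$.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for every $\alpha\in(1/e,1)$ and all sufficiently large $t$,*
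$$R_{\rm sa}(\alpha,t)\le D(\alpha\|1/e)+O_\alpha(2^{-c_0t}).$$

*Proof.* Fix $\alpha'\in(1/e,1)$ and $q=2^t$, and let $k\to\infty$. Put $R=D(\alpha'\|1/e)\ln2<1$, and use hash-and-displace with $m=\lceil kR/\ln q\rceil$ cells. Call a description *good* if at least $\alpha'k-k^{2/3}$ slots receive exactly one key. Condition on the cell sizes $b_i$.

*One description.* With independent Poisson(1) slot loads, goodness has probability at most $e^{-kR+o(k)}$, by the Chernoff bound. With exactly $k$ keys, it has probability at least $e^{-kR-o(k)}$.

To see the latter, tilt each load to the law with mass $\alpha'$ at $1$ and mass $(1-\alpha')/((e-1)j!)$ at each $j\ne1$. This is the limiting load distribution of the urn model in [1]. It has mean $1$, so by the local limit theorem the loads sum to $k$ with probability $\Theta(k^{-1/2})$. Except with probability $2e^{-2k^{1/3}}$, the number of unit loads is within $k^{2/3}$ of $\alpha'k$. The likelihood ratio is then $e^{kR+o(k)}$, which gives the claim.

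*Two descriptions.* Suppose they agree exactly on cells holding $\kappa k$ keys. Poissonize the shared keys and the two groups of unshared placements. The indicators that a slot has load one under each description then have mean $1/e$ and correlation
$$\rho=\frac{e^\kappa(1-\kappa+\kappa^2)-1}{e-1}=\sum_{j\ge2}\frac{(j-1)^2\kappa^j}{(e-1)\,j!}\le\frac{\kappa^2(1+2\kappa)}3 .$$
The inequality holds because the coefficients sum to $1$ and the first is less than $1/3$.

With $\beta=1-\kappa$, it follows that
$$\tau\le\frac\kappa{2-\kappa}\,\kappa^{0.8}(1-2\beta/3)^{0.9}(1+\beta)\le\frac\kappa{2-\kappa}\,e^{-0.4\beta}\le\frac\kappa{2-\kappa}(1-0.3\beta).$$
The function $2\tau/(1+\tau)$ equals $\kappa$ at $\tau=\kappa/(2-\kappa)$ and has slope at least $1/2$ on $[0,1]$. Hence $2\tau/(1+\tau)\le\kappa-c\min\{\kappa,\beta\}$, where $c=1/30$. By (6),
$$\frac{\Pr(\text{both good})}{\Pr(\text{good})^2}\le e^{o(k)}\left(e^{(1-c)R\kappa k}+e^{Rk-(1+c)R\beta k}\right).\tag{7}$$

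*Summation.* Two uniform descriptions agree on each cell independently with probability $1/q$, and $q^m\ge e^{Rk}$. Averaging (7), the number $N$ of good descriptions satisfies
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le e^{o(k)}\Big(\prod_i\big(1+q^{-1}e^{(1-c)Rb_i}\big)+\prod_i\big(1+qe^{-(1+c)Rb_i}\big)\Big).$$
Use $\ln(1+y)\le y^\theta/\theta$ with $\theta=c/4$, together with $\mathbb Ee^{vb_i}\le e^{(k/m)(v+v^2)}$ for $|v|\le1$. Since $k/m\to(\ln q)/R$, the logarithm of each product has expectation $O(kq^{-c^2/8})$, with an absolute implied constant. By Markov's inequality and the second moment bound, a good description exists with unconditional probability at least $\exp(-O(kq^{-c^2/8})-o(k))$.

Let $N^*$ be the largest number of collision-free keys over all descriptions. Resampling the cell and slots of one key changes $N^*$ by at most $2$. McDiarmid's inequality gives
$$\mathbb EN^*\ge\alpha'k-O(kq^{-c^2/16})-o(k).$$
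Take $\alpha'=\alpha+Cq^{-c^2/16}$ with $C$ a large absolute constant. The scheme is then $\alpha$-perfect for large $k$, and its rate tends to $D(\alpha'\|1/e)$. ∎

The scheme of Lemma 1 has length at most $(1+(1+\delta)2^{-t})k\log e+t$ when $q=2^t$, and $\delta$ may be taken to tend to zero slowly. Together with Lemmas 2 and 3, this proves the following.

**Theorem 1.** *The following hold as $k\to\infty$. The schemes in (a) and (b) are perfect w.h.p.*

*(a) If $t\ge t_0$ and $2^t\le k/\log^3k$, then*
$$L_{\rm sa}(1,t)\le k\log e+O\big((t^7+t^2\log k)k2^{-t}\big).$$
*If also $2^t/\sqrt k\to\infty$, the last term can be replaced by $(1+o(1))k2^{-t}\log e$.*

*(b) If $t\ge\lfloor\log k\rfloor$, then $L_{\rm sa}(1,t)\le k\log e+\log k+O(1)$.*

*(c) For fixed $\alpha\in(1/e,1)$ and sufficiently large $t$, $R_{\rm sa}(\alpha,t)\le D(\alpha\|1/e)+O_\alpha(2^{-c_0t})$.*

## IV. Hashing via Adaptive Probes

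The redundancy $k2^{-t}$ comes from cells that no key reads. Adaptivity can remove this waste. We attach each stored symbol to a slot and arrange that whichever key occupies the slot has read the symbol. Since a perfect hash function fills every slot, nothing goes unread.

The design draws on hashing with stored signatures [18], sparse-graph source codes [19], and locked constraint satisfaction problems [20].

### A. The Tag Scheme

Consider $K$ keys and $K$ slots. The first $K_0=\lceil K/\ln4\rceil$ slots each carry a two-bit *tag*, and the description is the vector $\mathbf v\in[4]^{K_0}$ of tags. Let $w=\lceil(\log K)/4\rceil$.

The common randomness gives each key $w$ uniform tag positions. For each of the $4^w$ possible values of these tags, it also gives the key an independent *ticket*. A ticket consists of the following independent items:

- a coin with heads probability $(K_0/K)/(1-(3/4)^5)$, which is less than $1$ for large $K$;
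- five uniform pairs $(a_i,s_i)\in[K_0]\times[4]$;
- a uniform untagged slot.

The key reads its $w$ tags and takes the corresponding ticket. If the coin shows heads and $v_{a_i}=s_i$ for some $i$, the key goes to $a_i$ for the first such $i$. Otherwise it goes to the untagged slot. For every fixed $\mathbf v$, the keys go to independent uniform slots in $[K]$.

**Lemma 4.** *For large $K$, the tag scheme uses at most $K\log e+2$ bits and $\frac12\log K+12$ probes. A perfect description exists with probability at least an absolute positive constant.*

*Proof.* The length is $2K_0$, and a key reads at most $2w+10$ bits. The number $N$ of perfect descriptions has mean $\mu=4^{K_0}K!/K^K\ge\sqrt K$. For any fixed $\mathbf v$, symmetry gives
$$\frac{\mathbb EN^2}{\mu^2}=\frac1\mu\sum_{\mathbf v'}\Pr(\mathbf v'\text{ perfect}\mid\mathbf v\text{ perfect}).\tag{8}$$
We show that this is $O(1)$.

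Let $\mathcal F$ be the set of positions where $\mathbf v$ and $\mathbf v'$ differ. Put $f=|\mathcal F|$, $y=1-f/K_0$ and $\theta=y^w$. Call a key *fresh* if one of its $w$ positions lies in $\mathcal F$. Fresh keys use independent tickets under the two descriptions. Their number $j_0$ is Binomial$(K,1-\theta)$, independently of whether $\mathbf v$ is perfect.

*Far pairs: $\theta\le1/100$.* Once the other keys are placed, the fresh keys must fill $j_0$ prescribed slots. The conditional probability in (8) is therefore at most $\mathbb E[j_0!/K^{j_0}]$. With $s=K-j_0$,
$$\frac{j_0!/K^{j_0}}{K!/K^K}=\prod_{i<s}(1-i/K)^{-1}\le e^{s^2/K}.$$
For $i>e^3K\theta$, we have $\Pr(s=i)\le e^{-2i}$ and $e^{i^2/K}\le e^i$. Thus $\mathbb Ee^{s^2/K}\le2\exp(e^6K\theta^2)$.

It remains to average this bound over a uniform $\mathbf v'$, counting only far pairs. Hoeffding's inequality gives $\Pr(y\ge1/4+\delta)\le e^{-K\delta^2}$. There are three cases.

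- If $y\le1/4+1/w$, then $K\theta^2\le e^8$, and the contribution is $O(1)$.
- If $1/4+1/w<y\le1/2$, then $K\theta^2\le\sqrt K$. The contribution is at most $2\exp(e^6\sqrt K-K/w^2)=o(1)$.
- If $y>1/2$, the contribution is at most $2\exp(e^6K/10^4-K/16)=o(1)$.

*Near pairs: $\theta>1/100$.* Here $1-\theta\ge\frac15\ln(1/\theta)\ge wf/(5K)$. Condition on all tag positions and on the perfect assignment produced by $\mathbf v$.

Consider a non-fresh key occupying a slot $a\in\mathcal F$. Its ticket contains the pair $(a,v_a)$, which does not match under $\mathbf v'$. Its slot under $\mathbf v'$ must therefore come from a different item of the ticket. The conditional probability of any particular slot is at most
$$K\max\Big\{\frac{20}{(4K_0)^2},\ \frac5{4K_0(K-K_0)}\Big\}\le\frac7K .$$

Let $j\ge\max\{f,j_0\}$ count the keys that are fresh or occupy a slot of $\mathcal F$. Once all other keys are placed under $\mathbf v'$, these keys must fill $j$ prescribed slots. They do so with probability at most $7^fj!/K^j$.

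There are $\binom{K_0}f3^f$ vectors $\mathbf v'$ with a given $f$. For $f\le j\le K$, Stirling's bound gives
$$\binom{K_0}f\frac{j!}{K^j}\le e\sqrt K\,\frac{j^f}{f!}\,e^{-j}\le e\sqrt K\,2^fe^{-j/2}.$$
Also $\mathbb Ee^{-j_0/2}\le e^{-K(1-\theta)/3}\le e^{-wf/15}$. Near pairs thus contribute at most
$$\frac{e\sqrt K}\mu\sum_{f\ge0}42^fe^{-wf/15}=O(1).\qquad∎$$

### B. Splitting the Keys Exactly

To use fewer probes, we apply Lemma 4 to small blocks. Reading a block's size and offset would cost too many probes, so we force the sizes to be as prescribed. The idea of bumping groups of keys comes from [21].

**Lemma 5.** *Let $B=2^I-1\ge3$ and $K=k/B\ge\ln^2k$. Divide the slots into $B$ blocks of size $\lfloor K\rfloor$ or $\lceil K\rceil$. Using $O(B\log^2k)$ bits and one probe, we can w.h.p. send each block exactly as many keys as it has slots.*

*Proof.* Arrange the blocks in layers $0,\dots,I-1$, with $2^i$ blocks in layer $i$. Each key picks a random *home* block. The expected number of home keys is $K/2$ in layer $0$, $5K/4$ per block in layer $I-1$, and $3K/4$ per block elsewhere. These means sum to $k$. A key with home in layer $i\ge1$ also picks a uniform *alternative* block in layer $i-1$.

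Each key further picks a random group within its home block. There are $g=\lceil C\ln k\rceil$ groups at each scale $j=0,\dots,J$, where $C$ is a large constant. Groups at scale $j$ have expected size $\lambda2^j$, with $J=O(\log k)$ and $\lambda\in[1,3]$ chosen to give the correct total. One stored bit per group says whether its keys stay home or go to their alternatives.

By Poissonization and Chernoff bounds, w.h.p. every block has these properties:

- each group at scale $j$ has at most $30\cdot2^j\ln k$ keys;
- at least $g/10$ groups at scale $0$ have exactly one key;
- the groups at scale $j$ have at least $g2^{j-1}$ keys in total.

List the singleton groups of scale $0$ first, and then the others by scale. Each size is at most one more than the sum of the preceding sizes. The encoder can therefore keep any desired number of home keys, from none to all.

Process the layers from $I-1$ down to $1$, keeping in each block the number of home keys that fills it exactly. The number of keys leaving layer $i$ is then the number of slots in layers below $i$ minus the number of home keys in those layers. W.h.p. this is $(1+o(1))2^iK/4$ for every $i$.

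The alternatives of these keys have not yet been examined. So w.h.p. each block of layer $i-1$ receives $(1/2+o(1))K$ of them. A block in layer $I-1$ must keep about $K$ of about $5K/4$ home keys, and a block in a middle layer about $K/2$ of about $3K/4$. Both are possible. The block in layer $0$ keeps all its keys, and its total is automatically correct. ∎

**Theorem 2.** *For $t\ge t_0$ and $k\to\infty$,*
$$L_{\rm ad}(1,t)\le k\log e+O(k4^{-t}\log^4k+\log k),$$
*with a scheme that is perfect w.h.p.*

*Proof.* Split the keys into $B$ blocks by Lemma 5, or not at all if $B=1$. For each block, prepare $O(\log k)$ independent copies of the tag scheme. By Lemma 4, some copy succeeds except with probability $k^{-2}$. Store its index and its tags.

A key reads at most $\frac12\log(k/B)+\log\log k+O(1)$ bits. Choose the smallest $B=2^I-1$ for which this is at most $t$ and $k/B\ge\ln^2k$. If $B=1$, the redundancy is $O(\log\log k)$. If $B\ge3$, minimality gives $B=O(k4^{-t}\log^2k)$, and the redundancy is $O(B\log^2k)$.

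If no such $B$ exists, then $4^t=O(\log^4k)$. The redundancy $o(k)$ of Lemma 2 is then within the claimed bound. ∎

## V. Space Lower Bounds

Throughout this section $n\ge k^3$, and $X$ is a multiset of $k$ independent uniform keys, independent of $Z$. The keys are distinct with probability at least $1-1/(2k)$. When they are not, the encoder may output any description. A perfect scheme thus succeeds on $X$ with probability at least $1/3$.

### A. Unread Bits and Unreachable Slots

The non-adaptive bound counts unread bits, an idea also used for retrieval in [14].

**Lemma 6.** *Assign to each key a subset of $[N]$ of size at most $s$, where $s\le N\le3k$. Let $U$ count the elements of $[N]$ that lie in none of the subsets of the keys of $X$, and put $U_0=N(1-s/N)^k$. If $U_0/(s\ln k)\to\infty$, then $U\ge(1-o(1))U_0$ w.h.p.*

*Proof.* Let $\pi_j$ be the probability that one key covers $j$. By convexity, $\mathbb EU=\sum_j(1-\pi_j)^k\ge U_0$.

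Removing a key raises $U$ by the number of elements that only it covers, which is at most $s$. The Efron–Stein inequality gives
$$\operatorname{Var}U\le s\sum_jk\pi_j(1-\pi_j)^{k-1}=O(s\ln k)(\mathbb EU+1).$$
For the last step, treat the terms with $\pi_j\le(4\ln k)/k$ separately from the others, whose sum is $O(1)$. Chebyshev's inequality completes the proof. ∎

### B. The Cost of Short Lists

A key that makes $t$ adaptive probes can reach at most $2^t$ slots. The next lemma uses only this fact.

The idea is as follows. A scheme with no redundancy would make the keys, given the description, look like a random process with repulsion inside each slot. Keys that can reach a common slot would then be negatively correlated even without the description, although they are independent. We quantify this using relative entropy under thinning, in the spirit of [22].

**Lemma 7.** *Fix $\alpha\in(1/e,1]$. Suppose that, for every value of $Z$, each key $x$ has a list of at most $q$ slots that contains $h(x)$ for every description. Then an $\alpha$-perfect scheme has length*
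$$\ell\ge kD(\alpha\|1/e)+\Omega(k/q^2)-O(\log k),$$
*where the constants depend only on $\alpha$. For $\alpha<1$, the same bound holds for the expected length of a prefix-free scheme.*

*Proof.* If $\alpha=1$, condition throughout on success. Write $W=(M,Z)$. Divergences $\mathrm{KL}$ are in nats and are averaged over the conditioning variables.

Let $\nu$ be the uniform measure of total mass $k$ on $[n]$. Let $\Pi_u$ be the law of a Poisson multiset with intensity $u\nu$. For a slot $a$, put $\mathcal C_a=h^{-1}(a)$ and $\nu_a=\nu(\mathcal C_a)$, and let $X_a$ count the keys of $X$ in $\mathcal C_a$. The expected number of slots with $X_a=1$ is at least $\alpha k-1$, and for $\alpha=1$ every $X_a$ equals $1$.

*Step 1: accounting for the length.* The pair $(X,Z)$ has density at most $3e\sqrt k$ with respect to the product of $\Pi_1$ and the original law of $Z$. Therefore
$$\mathrm{KL}(P_{X|Z}\|\Pi_1)=O(\ln k),\qquad\mathrm{KL}(P_{X|W}\|\Pi_1)\le\ell\ln2+O(\ln k).$$
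The second bound uses only $H(M\mid Z)\le\ell$, which also holds for prefix-free schemes.

Define
$$\eta=\frac{1-\alpha}{\alpha(e-1)}\in[0,1),\qquad\zeta(v)=\eta+(1-\eta)ve^{-v}.$$
Let $\omega(1)=1$ and $\omega(j)=\eta$ for $j\ne1$. Let $Q_W$ be the law with density $\prod_a\omega(X_a)/\zeta(\nu_a)$ with respect to $\Pi_1$. Direct calculation, with $0\ln0=0$, gives
$$(1-\alpha)\ln\eta-\ln\zeta(1)=D(\alpha\|1/e)\ln2 .$$
Changing the reference law from $\Pi_1$ to $Q_W$ yields
$$\mathrm{KL}(P_{X|W}\|Q_W)+\mathbb E\sum_a\ln\frac{\zeta(1)}{\zeta(\nu_a)}+\ln k\le r,\tag{9}$$
where $r=(\ell-kD(\alpha\|1/e))\ln2+C\ln k$ for a suitable constant $C$. Every term on the left is nonnegative. It suffices to show that $r=\Omega(k/q^2)$.

Call slot $a$ *balanced* if $|\nu_a-1|\le1/2$. The function $\zeta$ has a unique, nondegenerate maximum at $1$. So (9) implies that both $\mathbb E\sum_{a\text{ balanced}}(\nu_a-1)^2$ and the expected number of unbalanced slots are $O(r)$. If $\eta=0$, then $\ln(\zeta(1)/\zeta(v))=v-1-\ln v$, and hence also $\mathbb E\sum_{a\text{ unbalanced}}\nu_a=O(r)$.

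*Step 2: thinning.* Form $Y$ by keeping each key of $X$ independently with probability $u\in(0,1)$. Let $Y_a$ count its keys in $\mathcal C_a$. Let $p_u$ be the density of $Y$ given $W$ with respect to $\Pi_u$, and put
$$\lambda(x)=p_u(Y+x)/p_u(Y),$$
where $Y+x$ denotes $Y$ with one more copy of $x$. The Poisson probabilities give, for any function $F$,
$$\mathbb E\sum_{y\in Y}F(y,Y-y,W)=u\,\mathbb E\int\lambda(x)F(x,Y,W)\,\nu(dx).\tag{10}$$

Let $\gamma(x)$ be the corresponding ratio for the thinning of $Q_W$. Write $P_u$ and $Q_u$ for the two thinned laws, and $\nabla\phi(Y)=\int(\phi(Y+x)-\phi(Y))\,\nu(dx)$. The value $p_u(Y)$ is the mean of $p_1(Y+Y')$ for $Y'\sim\Pi_{1-u}$. Hence $\partial_up_u=-\nabla p_u$, and likewise for the density of $Q_u$. Also $\partial_u\mathbb E_{\Pi_u}\phi=\mathbb E_{\Pi_u}\nabla\phi$ for fixed $\phi$. The chain rule now gives
$$\frac d{du}\mathrm{KL}(P_u\|Q_u)=\mathbb E\int\Big(\lambda\ln\frac\lambda\gamma-\lambda+\gamma\Big)d\nu\ge\mathbb E\int(\sqrt\lambda-\sqrt\gamma)^2d\nu .$$

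The same calculation applies to $P_{X|Z}$ and $\Pi_1$, whose ratios are $\bar\lambda=\mathbb E[\lambda\mid Y,Z]$ and $1$. Thinning cannot increase divergence. Integrating over $u$, we find a value $u\in[1/3,2/3]$, fixed from now on, for which
$$\mathbb E\int(\sqrt\lambda-\sqrt\gamma)^2d\nu=O(r),\qquad\mathbb E\int(\sqrt{\bar\lambda}-1)^2d\nu=O(r).\tag{11}$$

For $x\in\mathcal C_a$, we have $\gamma(x)=f_{Y_a+1}/f_{Y_a}$. Here, with $z=(1-u)\nu_a$,
$$f_0=\eta+(1-\eta)ze^{-z},\qquad f_1=\eta+(1-\eta)e^{-z},\qquad f_j=\eta\quad(j\ge2).$$
When $\eta=0$, loads above $1$ do not occur. Let $\gamma_0$ and $\gamma_1$ be the values of $f_1/f_0$ and $f_2/f_1$ at $\nu_a=1$. Substitution shows that
$$(\gamma_0-1)+u\gamma_0(\gamma_1-1)=0,\qquad\gamma_0\ge1,\qquad1-\gamma_1\ge(1-\eta)/e.\tag{12}$$

For $x\in\mathcal C_a$, define $g(x)=\gamma_{Y_a}$ if $a$ is balanced and $Y_a\le1$, and $g(x)=1$ otherwise. The function $g$ is bounded. On a balanced slot, $|\sqrt\gamma-\sqrt g|=O(|\nu_a-1|)$. On an unbalanced slot, $\nu_a(\sqrt\gamma-1)^2$ is $O(1)$ if $\eta>0$, and is at most $3+\nu_a$ if $\eta=0$.

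By Step 1, we may therefore replace $\gamma$ by $g$ in (11). The Cauchy–Schwarz inequality then gives, for any $F$,
$$\Big|\mathbb E\int(\lambda-g)F\,d\nu\Big|^2\le O(r)\;\mathbb E\int(\lambda+g)F^2\,d\nu.\tag{13}$$
The same holds with $(\bar\lambda,1)$ in place of $(\lambda,g)$.

*Step 3: a statistic that does not depend on $M$.* Call a slot *light* if the keys whose lists contain it have $\nu$-measure at most $12q$. At most $k/12$ slots are not light. Let $G(x,y)=1$ if the lists of $x$ and $y$ share a light slot, and $G(x,y)=0$ otherwise. Then $\int G(x,y)\,\nu(dy)\le12q^2$. Define
$$\xi(x;Y)=\sum_{y\in Y}G(x,y)-u\int G(x,y)\,\nu(dy).$$
Under $\Pi_u$, this has mean zero and variance at most $12q^2$.

Without the conditioning on success, the density of $Y$ with respect to $\Pi_u$ is
$$\frac{\Pr(\mathrm{Poisson}((1-u)k)=k-|Y|)}{\Pr(\mathrm{Poisson}(k)=k)}=O(1).$$
The conditioning multiplies the joint density of $(Y,Z)$ by at most $3$. Using this and (10), applied under both the true law and $\Pi_u$, we obtain
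$$\mathbb E\int(1+\lambda)\xi^2\,d\nu=O(kq^2).\tag{14}$$

Put $\Delta=q\sqrt{kr}$ and $\xi_a(Y)=\int_{\mathcal C_a}\xi(x;Y)\,\nu(dx)$. By (14), $\mathbb E\sum_{a\text{ balanced}}\xi_a^2=O(kq^2)$. For $j=0,1$, let
$$S_j=\mathbb E\sum_{a\text{ balanced},\,Y_a=j}\xi_a .$$

*Step 4: two relations.* Since $\xi$ is determined by $(Y,Z)$, we have $\mathbb E\int\lambda\xi\,d\nu=\mathbb E\int\bar\lambda\xi\,d\nu$. Both forms of (13), with $F=\xi$, give $\mathbb E\int(g-1)\xi\,d\nu=O(\Delta)$. That is,
$$(\gamma_0-1)S_0+(\gamma_1-1)S_1=O(\Delta).\tag{15}$$

Next, for $x\in\mathcal C_a$, take
$$F(x,Y,W)=\mathbf 1\{a\text{ balanced},\,Y_a=0\}\;\xi_a(Y+x).$$
Note that $\xi_a(Y+x)=\xi_a(Y)+\int_{\mathcal C_a}G(y,x)\,\nu(dy)$. By (10), $u\,\mathbb E\int\lambda F\,d\nu=S_1$. Applying (10) to $F^2$ also shows that $\mathbb E\int(\lambda+g)F^2d\nu=O(kq^2)$. On the other hand,
$$\mathbb E\int gF\,d\nu=\gamma_0\Big(\mathbb E\sum_{a\text{ balanced},\,Y_a=0}\nu_a\xi_a+\Gamma\Big),$$
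where
$$\Gamma=\mathbb E\sum_{a\text{ balanced},\,Y_a=0}\ \iint_{\mathcal C_a\times\mathcal C_a}G\,d\nu\,d\nu .$$
Replacing $\nu_a\xi_a$ by $\xi_a$ costs $O(\Delta)$, by Step 1 and Cauchy–Schwarz. So (13) gives
$$S_1=u\gamma_0(S_0+\Gamma)+O(\Delta).\tag{16}$$
Substitute (16) into (15). By (12), the coefficient of $S_0$ vanishes and that of $\Gamma$ is bounded away from zero. Hence $\Gamma=O(\Delta)$.

Finally, a light, balanced slot with $Y_a=0$ contributes at least $1/4$ to $\Gamma$, because $G=1$ on $\mathcal C_a\times\mathcal C_a$. The expected number of light, balanced slots with $X_a=1$ is at least $\alpha k-1-k/12-O(r)\ge k/4-O(r)$. Each has $Y_a=0$ with probability at least $1/3$. Thus
$$k/48-O(r)\le\Gamma=O(q\sqrt{kr}),$$
which implies $r=\Omega(k/q^2)$. ∎

**Theorem 3.** *Let $n\ge k^3$ and $k\to\infty$.*

*(a) For fixed $\alpha\in(1/e,1]$ and every $t$,*
$$L_{\rm ad}(\alpha,t)\ge kD(\alpha\|1/e)+\Omega_\alpha(k4^{-t})-O_\alpha(\log k).$$

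*(b) If $t\ge1$ and $2^t\le k/\log^3k$, then $L_{\rm na}(1,t)\ge\big(1+(1-o(1))2^{-t}\big)k\log e$.*

*(c) If $2^t\le(1-\epsilon)\ln k$ for a fixed $\epsilon>0$, then no perfect scheme with $t$ adaptive probes exists.*

*Proof.* Part (a) is Lemma 7 with $q=2^t$.

For (b), we may assume $\ell\le3k$, and (a) gives $\ell\ge k\log e-O(\log k)$. For each value of $Z$, apply Lemma 6 to the sets of probed positions, with $N=\ell$ and $s=t$. W.h.p., the number of bits that no key of $X$ reads is at least
$$U_1=(1-o(1))k2^{-t}\log e .$$
Unread bits can be changed freely. So with probability at least $1/4$, there are at least $2^{U_1}$ perfect descriptions for $X$.

By the inequality of arithmetic and geometric means, each description is perfect with probability at most $k!/k^k$. Hence $2^{U_1}/4\le2^\ell k!/k^k$. This proves (b), since $\log k=o(k2^{-t})$.

For (c), apply Lemma 6 to the lists of reachable slots, with $N=k$ and $s=2^t$. Here $U_0\ge k^\epsilon/2$. W.h.p., some slot is reachable by no key of $X$, so no description is perfect. ∎

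Theorems 1–3 together give (1), (2) and (3). Lemma 7 with $q=k$ applies to the unrestricted variable-length schemes of [1]. Combining it with Theorem 1(c) gives $R^*(\alpha)=D(\alpha\|1/e)$ for $\alpha\in(1/e,1)$.

## VI. Conclusion

With common randomness and a large universe, minimal perfect hashing becomes possible at about $\log\log k$ bit probes. Slightly beyond that point, its redundancy is $k/4^t$ for adaptive probes and $k/2^t$ for non-adaptive probes, up to polylogarithmic factors and additive terms. A single memory access attains the non-adaptive bound, and also approaches the optimal rate of $\alpha$-perfect hashing exponentially fast in the cell width.

It remains open to determine the exact exponent for $\alpha<1$, and to decide whether a polynomial-time encoder can achieve these tradeoffs.
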